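# CERTIFYING RARE INCONSISTENCY FROM FEW CALIBRATION BATCHES VIA SOURCE RECOMBINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise-free indistinguishability rests on an operator's *inconsistency rate*, the probability that $c$ malicious sources can change its output. The existing certificate for a rate $\rho$ needs on the order of $1/\rho$ calibration batches per source. We determine how far this cost can be reduced, in the worst case over known operators on finite alphabets, when the benign sources are independent and the malicious set is fixed but unknown.

We leave soundness unchanged and vary only when the test must accept. Suppose it must accept, with probability at least $1/2$, whenever the output almost surely survives $c+r$ changes. We call $r$ the slack. For $\rho,\alpha\le 1/4$, the optimal number of batches at confidence $1-\alpha$ is, up to absolute constants,
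$$\rho^{-1/\ell}\left(\frac{\log(1/\alpha)}{\ell}+\frac{\ell}{\ell+\log(1/\rho)}\right),\qquad \ell=r+1 .$$
Letting this stability fail with probability $\rho/4$ costs only logarithmic factors. For fixed $\alpha$ and a fixed number $K\ge2$ of batches, the optimal slack is $(1+o(1))\log(1/\rho)/\theta_K$ as $\rho\to0$, where $\theta_K>0$ solves $e^\theta=1+K\theta$. With one batch, no slack independent of the number of sources suffices.

The upper bounds follow from a sharp dimension-free inequality for recombined samples. The certificates are efficient for histogram operators with a fixed number of bins, and may take exponential time in general.

## 1 INTRODUCTION

A probabilistic guarantee for a learning system is useful only if its failure probability can be established. Distribution-Specific Indistinguishability (DiSI) (Anonymous, 2027) transfers trust from a clean reference model to a contaminated one by making the two agree exactly, except on a rare event. Bounding the probability of that event from data meets three obstacles.

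**(i) Unknown Distributions.** The laws of the benign sources are not given, and may differ from one another.

**(ii) Rare Events.** Training composes many decisions, so each must fail far too rarely for a failure to be observed.

**(iii) Contaminated Calibration.** The malicious sources also contribute to the data used for the bound.

### 1.1 Calibration Methodology

In DiSI, each of $n$ sources casts a vote, and an operator $\Phi$ aggregates the votes. At most $c$ sources are malicious. For calibration, each source supplies $K$ further votes, one per batch, giving an $n\times K$ table. Theorem 3.5 of Anonymous (2027) counts the columns whose output can be altered by changing $c$ votes, and applies the binomial bound of Clopper & Pearson (1934). Certifying a rate $\rho$ at confidence $1-\alpha$ then takes $K\approx\log(1/\alpha)/\rho$ batches. Their Appendix I estimates $K\approx10^{14}$ for a realistic training run, and they leave efficient certification open.

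### 1.2 Count-based Certification

There is reason to expect that counting cannot be improved. Kim & Barber (2023) and Luo & Barber (2024) show that a binomial test is essentially optimal for black-box testing of algorithmic stability on large domains. The standard alternatives bring in other parameters. Estimating the vote distribution introduces the alphabet size. The bounded-differences inequality (McDiarmid, 1989) needs only one column, but that column must survive about $\sqrt{n\log(1/\rho)}$ additional changes.

**Limitation of Counting:** The binomial test ignores how far a column is from being vulnerable. It also examines only $K$ vote vectors, although choosing one entry from each row produces $K^n$. We show that using both kinds of information gives optimal certificates, with no dependence on $n$ or the alphabet. Appendix A discusses related inequalities.

### 1.3 Our Contributions

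Our results concern a known operator, independent benign sources and a fixed malicious set. Optimality is in the worst case over operators, numbers of sources and finite alphabets.

i) **A Recombination Inequality.** Section 3.1 compares a Lipschitz function on the $K^n$ recombined vectors with its exponential moments under the unknown law. For the maximum over recombinations, we find the exact range of valid exponents.

ii) **Certificates and a Matching Obstruction.** Section 3.2 derives a confidence bound that holds however the malicious rows are filled. Section 3.3 constructs operators that limit every possible test.

iii) **Optimal Calibration Cost.** Section 3.4 shows that, for fixed slack $r$ and fixed confidence, the necessary and sufficient number of batches has order $\rho^{-1/(r+1)}$. The existing certificate is therefore optimal up to constants at $r=0$, and one unit of slack takes a square root. For each fixed $K\ge2$ we also find the exact leading constant of the optimal slack as $\rho\to0$.

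## 2 THEORETICAL FOUNDATION OF CERTIFICATION WITH SLACK

### 2.1 Input Data Model

Let $\Omega$ be a finite alphabet containing a blank symbol $\varnothing$, which represents an absent vote. An *operator* is a nonconstant function $\Phi$ on $\Omega^n$. Fix $1\le c<n/2$.

**Definition 2.1 (Instance and inconsistency rate).** An instance consists of a malicious set $\mathcal M\subseteq[n]$ with $|\mathcal M|\le c$, and laws $\mathcal D_i$ on $\Omega$ for $i\notin\mathcal M$. For $\mathsf R\sim\bigotimes_{i\notin\mathcal M}\mathcal D_i$, its inconsistency rate is
$$\Delta=\Pr\big[\exists\,\mathsf A\in\Omega^{\mathcal M}:\ \Phi(\mathsf R,\mathsf A)\ne\Phi(\mathsf R,\varnothing)\big].$$
A *calibration table* $W\in\Omega^{n\times K}$ has independent entries $W_{ik}\sim\mathcal D_i$ in its benign rows. The malicious rows are chosen arbitrarily, possibly at random, after the benign rows are seen.

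For identical laws, $|\mathcal M|=c$, and a histogram operator that ignores blanks, $\Delta$ is the local rate of Anonymous (2027).

### 2.2 Margins and Certifiers

Write $d$ for Hamming distance. The *margin* of $x$ is
$$\operatorname{mar}(x)=\min\{d(x,y):\Phi(y)\ne\Phi(x)\}.$$
This is the distance to instability used in differential privacy (Dwork & Lei, 2009; Thakurta & Smith, 2013). For an integer $r\ge0$, the *padded rate* is
$$\Delta_r=\Pr\big[\exists\,\mathsf A\in\Omega^{\mathcal M}:\ \operatorname{mar}(\mathsf R,\mathsf A)\le c+r\big].$$

**Definition 2.2 (Certifier).** A $(\rho,\alpha,r,\delta)$-certifier for $\Phi$ is a possibly randomized test of $W$ with the following properties, for every instance and every strategy for the malicious rows.

- **Soundness.** If $\Delta>\rho$, it accepts with probability at most $\alpha$.
- **Completeness.** If $\Delta_r\le\delta$, it accepts with probability at least $1/2$.

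We call $r$ the *slack* and $\delta$ the *tolerance*. We say that $K$ batches *suffice* if such a certifier exists for every $n$, $c$, $\Omega$ and $\Phi$.

Slack and tolerance play no part in soundness, so acceptance certifies $\Delta\le\rho$ without any gap assumption. The rule that accepts when every column has margin above $c$ is a certifier with $r=\delta=0$ once $(1-\rho)^K\le\alpha$.

## 3 RECOMBINATION CERTIFICATES

**Standing assumption and notation.** Throughout, $0<\rho,\alpha\le1/4$ and logarithms are natural. We write
$$L_\rho=\log(1/\rho),\qquad L_\alpha=\log(1/\alpha),\qquad \ell=r+1 .$$
For a random variable $Z$ and $t\ne0$, put $\langle Z\rangle_t=\frac1t\log\mathbb E e^{tZ}$. This is nondecreasing in $t$.

**Intuition and roadmap.** A likely benign input can be vulnerable only if vulnerability is easy to observe, so the difficulty lies with unlikely inputs. An input may be unlikely because many votes are slightly tilted. A choice among $K$ votes per source reproduces such a tilt. It may instead be unlikely because some votes are individually rare. Calibration may miss those, but each costs a factor of roughly $1/K$ in probability, so an event of probability $\rho$ can depend on only about $L_\rho/\log K$ of them. Section 3.1 makes this precise, and the remaining subsections derive the certificate and prove it optimal.

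### 3.1 The Recombination Inequality

For $\sigma\in[K]^n$, let $W_\sigma=(W_{1\sigma_1},\dots,W_{n\sigma_n})$. For $F:\Omega^n\to\mathbb R$ and $0<\lambda<\infty$, define
$$\mathsf S_\lambda F(W)=\frac1\lambda\log\Big(K^{-n}\sum_\sigma e^{\lambda F(W_\sigma)}\Big),\qquad \mathsf S_\infty F(W)=\max_\sigma F(W_\sigma).$$
Call a pair $\theta,s>0$ *admissible* if
$$\frac{e^\theta-1}{\theta}\le K\,\frac{1-e^{-s}}{s}.\tag{1}$$

**Theorem 3.1 (Recombination inequality).** *Let $K\ge2$. Let $X\in\Omega^n$ have independent coordinates, and let the columns of $W$ be $K$ independent copies of $X$. Every $F$ that is 1-Lipschitz for $d$ satisfies*
$$\big\langle \mathsf S_\lambda F(W)\big\rangle_{-s}\ \ge\ \big\langle F(X)\big\rangle_\theta\tag{2}$$
*in each of the following cases.*

*(a) $\lambda=\infty$ and $(\theta,s)$ is admissible. Admissibility is also necessary for (2) to hold for all $X$ and $F$.*

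*(b) $\lambda<\infty$, $s>0$ and $0<\theta\le\lambda-\dfrac{(\lambda+s)e^\lambda}{e^\lambda+K-1}$.*

*(c) Inequality (1) is strict and $\lambda\ge\lambda_0$, for a finite $\lambda_0$ depending only on $K,\theta,s$.*

For example, $\theta=s=\log K$ is admissible. Taking $F=-d(\cdot,B)$ and applying Markov's inequality gives, for every nonempty $B\subseteq\Omega^n$,
$$\Pr[X\in B]\cdot\Pr\big[d(W_\sigma,B)\ge\ell\text{ for all }\sigma\big]\le K^{-\ell}.$$

### 3.2 From the Inequality to a Certificate

Let $f(x)=\max\{\operatorname{mar}(x)-c,0\}$. Our statistic is the soft minimum of $f$ over all recombinations.

> **Algorithm 1: Recombination Certificate**
>
> **Input:** table $W$, target $\rho$, level $\alpha$, and $(\lambda,\theta,s)$ as in Theorem 3.1.
>
> 1. Compute $H=-\mathsf S_\lambda(-f)(W)$.
> 2. Report $U=\exp\big(-\theta(H-L_\alpha/s)\big)$.
> 3. Accept if $U\le\rho$, that is, if $H\ge t:=L_\rho/\theta+L_\alpha/s$.

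**Theorem 3.2 (Validity and power).** *For every instance and every strategy for the malicious rows, $\Pr[\Delta>U]\le\alpha$. Algorithm 1 is a $(\rho,\alpha,r,\delta)$-certifier if either*

*(a) $\lambda=\infty$, $\delta=0$ and $\ell\ge t$; or*

*(b) $\lambda<\infty$ and $\delta+e^{-\lambda\ell}\le\frac12e^{-\lambda t}$.*

### 3.3 An Obstruction for Every Certifier

**Theorem 3.3 (Hidden-polynomial lower bound).** *Fix $K\ge1$, $c\ge1$ and $r\ge0$. Suppose that, for all large $n$, every symmetric operator on every finite alphabet has a $(\rho,\alpha,r,0)$-certifier using $K$ batches. Then, for every $\mu>0$ and integer $k\ge0$,*
$$\Pr[\operatorname{Poi}(K\mu)\le k]>2\alpha\quad\Longrightarrow\quad\Pr[\operatorname{Poi}(\mu)\ge k+\ell]\le\rho.\tag{3}$$
*This holds even if the certifier needs to handle only identically distributed benign sources.*

The operator in the proof counts votes lying on a common polynomial of degree below $k$. Up to $k$ points of a random such polynomial look uniformly random, so the certifier learns nothing from observing them. It may know the operator completely and use unlimited computation.

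### 3.4 The Optimal Cost of Calibration

**Theorem 3.4 (Optimal number of batches).** *Let*
$$\Psi=\rho^{-1/\ell}\left(\frac{L_\alpha}{\ell}+\frac{\ell}{\ell+L_\rho}\right).$$
*At tolerance $0$, the least sufficient number of batches lies between $\Psi/70$ and $\lceil e\Psi\rceil$. At tolerance $\rho/4$, it lies between $\Psi/70$ and*
$$\big\lceil(1+8L_\rho)(1+8L_\alpha)(8/\rho)^{1/\ell}\big\rceil .$$

For fixed $K$, the upper and lower bounds on the slack agree in their leading constant. For $K\ge2$ and $b\ge0$, define
$$\psi_K(b)=\inf\{1/\theta+b/s:\ (\theta,s)\text{ admissible}\}.$$
Letting $s\to0$ in (1) gives $\psi_K(0)=1/\theta_K$, where $\theta_K>0$ solves $e^\theta=1+K\theta$.

**Theorem 3.5 (Optimal slack).** *Fix $K\ge2$, $b\ge0$ and $\varepsilon>0$, and let $\rho\to0$ with $L_\alpha/L_\rho\to b$. There is a constant $C=C(K,b,\varepsilon)$ such that, for all sufficiently small $\rho$:*

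*(a) $K$ batches suffice with slack $\lfloor(\psi_K(b)+\varepsilon)L_\rho\rfloor$ and tolerance $\rho^C$.*

*(b) $K$ batches do not suffice with any slack $r\le(\psi_K(b)-\varepsilon)L_\rho$, even at tolerance $0$.*

*One batch does not suffice for any finite slack and any $\rho,\alpha\le1/4$.*

In particular, with two batches and fixed confidence, the optimal slack at tolerance $0$ is $(0.7959\ldots+o(1))\log(1/\rho)$.

## 4 APPLICATIONS

### 4.1 Certified Parameter Selection

Run at level $\alpha/J$, Algorithm 1 gives simultaneous upper bounds for $J$ candidate operators. This is the coverage guarantee of Theorem 3.5 of Anonymous (2027).

The table below takes $J=1$ and $\rho=\alpha=10^{-13}$, matching the value of $\rho$ in their Appendix I. All rows have the same soundness. They differ in the instances they are guaranteed to accept. The last three rows follow by substitution in Theorems 3.1 and 3.2.

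| Certificate | Batches $K$ | Slack $r$ | Tolerance $\delta$ |
|---|---|---|---|
| Clopper–Pearson | $\approx3\times10^{14}$ | 0 | 0 |
| $\lambda=\log10,\ \theta=0.84\lambda,\ s=15\lambda$ | 1000 | 16 | $10^{-17}$ |
| $\lambda=\infty,\ \theta=s=\log100$ | 100 | 12 | 0 |
| $\lambda=\infty,\ \theta=s=\log2$ | 2 | 86 | 0 |

### 4.2 Histogram Operators

Suppose $\Phi$ depends only on the histogram of votes, and $|\Omega|=m$. The histogram of a uniformly random recombination has generating function
$$\prod_{i=1}^n\Big(\frac1K\sum_{k=1}^Kz_{W_{ik}}\Big).$$
Margins can be found by breadth-first search over histograms. After reading the table, $H$ can therefore be computed with $(n+1)^{O(m)}$ arithmetic operations and evaluations of $\Phi$.

Threshold majority vote returns the leading bin if its lead is at least $\tau$, and abstains otherwise. An insertion moves the lead by at most one, and a replacement by at most two. Hence $\Delta_r$ is at most the probability that the benign lead lies within $3c+2r$ of $\tau$. Theorem 3.2 of Anonymous (2027) bounds such bands under a gap condition. This operator already forces the power law of Theorem 3.4.

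**Proposition 4.1.** *Fix $c\ge1$ and let $\rho\le3^{-\ell}$. If two-bin threshold majority vote has a $(\rho,\alpha,r,0)$-certifier with $K$ batches for all large $n$ and all $\tau$, then $K\ge L_\alpha\rho^{-1/\ell}/(6\ell)$.*

### 4.3 Whole Training Runs

A symbol of $\Omega$ may be a source's entire dataset, and $\Phi$ may be a complete deterministic training algorithm. Given $K$ independent datasets per source, Theorem 3.2 then bounds the probability that the final weights can be changed. No union bound over coordinates or iterations is needed. This application is statistical, since we give no efficient way to compute $H$ for it.

## 5 LIMITATIONS AND FUTURE WORK

Recombination requires independence between benign sources, and acceptance is guaranteed only when the padded rate is small. The matching lower bounds use large alphabets, so particular operators may admit cheaper certificates. Three questions remain.

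- *Tolerance.* Theorem 3.4 leaves logarithmic factors at tolerance $\rho/4$, and we have not optimized $C$ in Theorem 3.5.
- *Computation.* Efficient evaluation of $H$ beyond histogram operators would make whole-run certificates usable.
- *Adaptive selection.* We certify each candidate operator. Whether the target and reference runs select the same candidate is a separate requirement, as it is in Anonymous (2027).

## A ADDITIONAL RELATED WORK AND COMPARISON

**Distance to a rare event.** The closest inequality we know comes from percolation (Grimmett & Piza, 1997). For an increasing event $B$ under independent Bernoulli($p$) bits, the logarithmic derivative of $\Pr_p(B)$ is at least $\mathbb E_p\,d(X,B)/p$. When $Kp\le1$, integration bounds the expected distance at density $Kp$ by $\log(1/\Pr_p(B))/\log K$. This already shows the logarithmic scale of our slack. Theorem 3.1(a) treats arbitrary events under arbitrary finite product laws, gives exponential tails, and has the optimal constant $\theta_K>\log K$.

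Talagrand's control by several points (1995, Theorem 3.1.1) is also dimension-free, with the roles reversed. It covers one random point by several points of a set, whereas we cover one point of a set by several random points.

**Averages over recombinations.** The average in $\mathsf S_\lambda$ is a classical multi-sample U-statistic. The bounds of Hoeffding (1963) give it the concentration of $K$ independent terms, which leads back to $K\approx1/\rho$. Parts (b) and (c) of Theorem 3.1 have the form of reverse hypercontractive inequalities (Borell, 1982; Mossel et al., 2013), and our induction is the usual one from that theory. A Lipschitz condition is necessary here because a rare symbol may be absent from its row. Related restrictions appear in forward hypercontractivity for global functions (Keller et al., 2023).

**Lower bounds.** Hiding a rare symbol is the device behind the stability-testing bounds cited in Section 1.2, and corresponds to $k=0$ in Theorem 3.3. The sharp bounds need $k>0$. For this we use the independence property behind Shamir's secret sharing (1979).

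## B PROOFS

### B.1 Proof of Theorem 3.1

Write $\mathsf S_\lambda(h_1,\dots,h_K)=\frac1\lambda\log\big(\frac1K\sum_ke^{\lambda h_k}\big)$, interpreted as the maximum when $\lambda=\infty$. It is nondecreasing in each argument and in $\lambda$. It lies between $\max_kh_k-(\log K)/\lambda$ and $\max_kh_k$.

**Reduction to one source.** It suffices to prove
$$\langle\mathsf S_\lambda(h_1,\dots,h_K)\rangle_{-s}\ge\langle h\rangle_\theta\tag{4}$$
for independent copies $h_k$ of a finitely supported variable $h$ whose values lie in an interval of length one.

To see this, assume (4) and induct on $n$. Let $W'$ be the first $n-1$ rows of $W$ and $X'$ the first $n-1$ coordinates of $X$. For $\omega\in\Omega$, put
$$Z_\omega=\mathsf S_\lambda[F(\cdot,\omega)](W'),\qquad h(\omega)=\langle F(X',\omega)\rangle_\theta .$$
By induction, $\langle Z_\omega\rangle_{-s}\ge h(\omega)$. Since $F$ is 1-Lipschitz, the values of $h$ lie in an interval of length one.

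Fix the last row $(\omega_1,\dots,\omega_K)$. Then $\mathsf S_\lambda F(W)=\mathsf S_\lambda(Z_{\omega_1},\dots,Z_{\omega_K})$. With expectations over $W'$,
$$\langle\mathsf S_\lambda(Z_{\omega_1},\dots,Z_{\omega_K})\rangle_{-s}\ge\mathsf S_\lambda\big(\langle Z_{\omega_1}\rangle_{-s},\dots,\langle Z_{\omega_K}\rangle_{-s}\big)\ge\mathsf S_\lambda\big(h(\omega_1),\dots,h(\omega_K)\big).$$
For $\lambda=\infty$, the first inequality is monotonicity. For finite $\lambda$, it is the reverse Minkowski inequality $\|\sum_kY_k\|_q\ge\sum_k\|Y_k\|_q$, with $Y_k=e^{\lambda Z_{\omega_k}}$ and $q=-s/\lambda<0$.

Now apply $\langle\cdot\rangle_{-s}$ over the last row and use (4). The result is at least $\langle h(X_n)\rangle_\theta=\langle F(X)\rangle_\theta$, which proves (2).

Both sides of (4) commute with adding a constant to $h$, so we may translate $h$ below.

**Part (a).** Increasing $\theta$ strengthens (4), so assume equality in (1). Let $h$ take values $0\le v_1\le\dots\le v_j\le1$, and hold their probabilities fixed. Let $I$ be the random index of $h$, and $I^*$ the maximum of $K$ independent copies of $I$. We must show
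$$\frac1\theta\log\mathbb Ee^{\theta v_I}+\frac1s\log\mathbb Ee^{-sv_{I^*}}\le0 .$$
The left side is convex in $v$. The vertices of the region $0\le v_1\le\dots\le v_j\le1$ are zero–one vectors, so it is enough to treat $h\sim\operatorname{Bernoulli}(a)$.

Put $\beta=e^\theta-1$ and $\gamma=1-e^{-s}$. The left side becomes
$$\varphi(a)=\frac1\theta\log(1+\beta a)+\frac1s\log\big(1-\gamma+\gamma(1-a)^K\big),$$
with $\varphi(0)=\varphi(1)=0$. Since $\beta/\theta=K\gamma/s$, the derivative $\varphi'(a)$ has the sign of $Q(1-a)$, where
$$Q(u)=(1-\gamma)-(1+\beta)u^{K-1}+(\beta+\gamma)u^K .$$
By Descartes' rule of signs, $Q$ has at most two positive roots. One is $u=1$, so $\varphi$ has at most one critical point in $(0,1)$.

Since $Q(0)>0$, we have $\varphi'(1)>0$. Thus $\varphi$ is negative just below $1$, and has a negative interior minimum. A positive value of $\varphi$ would give an interior maximum, which would be a second critical point. Hence $\varphi\le0$.

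If (1) fails, then $\varphi'(0)=\beta/\theta-K\gamma/s>0$, so (4) fails for small $a$. This proves necessity.

**Part (b).** Translate so that $h\in[0,1]$. Put $p=\theta/\lambda$, $q=s/\lambda$ and $y_k=e^{\theta h_k}$. Then
$$e^{-s\mathsf S_\lambda(h_1,\dots,h_K)}=\Big(\frac1K\sum_ky_k^{1/p}\Big)^{-q}.$$
Differentiating twice shows that the second derivative in $y_j$ has the sign of
$$(1+q)\frac{y_j^{1/p}}{\sum_ky_k^{1/p}}-(1-p).\tag{5}$$
On $[1,e^\theta]^K$, the fraction is at most $e^\lambda/(e^\lambda+K-1)$. The hypothesis therefore makes (5) nonpositive, and the function is concave in each variable separately. Applying Jensen's inequality to one variable at a time gives
$$\mathbb Ee^{-s\mathsf S_\lambda(h_1,\dots,h_K)}\le(\mathbb Ee^{\theta h})^{-s/\theta},$$
which is (4).

**Part (c).** Translate so that $\langle h\rangle_\theta=0$. Then $|h|\le1$. Put $u=e^{\theta h}-1$ and $v=\mathbb Eu^2$. The variable $u$ has mean zero and lies in the fixed interval $\mathcal I=[e^{-\theta}-1,e^\theta-1]$. Define
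$$G_\lambda(u_1,\dots,u_K)=\Big(\frac1K\sum_k(1+u_k)^{\lambda/\theta}\Big)^{-s/\lambda}.$$
This function is smooth on $\mathcal I^K$ and nonincreasing in $\lambda$. We need a finite $\lambda$, independent of the law of $h$, for which $\mathbb EG_\lambda\le1$.

*Step 1: one nonzero argument.* Let $g_\lambda(u)=G_\lambda(u,0,\dots,0)$. We claim that, for some $\lambda_1<\infty$ and $\kappa>0$,
$$g_{\lambda_1}(u)\le1-\frac{s}{K\theta}u-\kappa u^2\qquad(u\in\mathcal I).\tag{6}$$
We have $g_\lambda(0)=1$ and $g_\lambda'(0)=-s/(K\theta)$. By (5), $g_\lambda''(0)$ has the sign of $(1+s/\lambda)/K-(1-\theta/\lambda)$. This is negative for large $\lambda$ because $K\ge2$. Fix one such $\lambda$. The bound in (6) then holds on a neighborhood $|u|<\xi$, for some $\kappa>0$. By monotonicity it holds there for all larger $\lambda$.

As $\lambda\to\infty$, $g_\lambda$ converges uniformly to $g_\infty(u)=\min\{1,(1+u)^{-s/\theta}\}$. We check that $g_\infty(u)<1-su/(K\theta)$ for all nonzero $u\in\mathcal I$. This is immediate for $u<0$. For $u=e^{\theta z}-1$ with $0<z\le1$, it says
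$$\frac{e^{\theta z}-1}{\theta}-K\frac{1-e^{-sz}}{s}<0 .$$
The left side is convex in $z$, vanishes at $0$, and is negative at $1$ because (1) is strict. So the inequality holds.

By compactness, the gap is bounded away from zero on $\{u\in\mathcal I:|u|\ge\xi\}$. Taking $\lambda_1$ large and decreasing $\kappa$ proves (6).

*Step 2: small variance.* For a smooth function $g$ of one variable, Taylor's formula and $\mathbb Eu=0$ give
$$\mathbb Eg(u)=g(0)+\mathbb E\Big[u^2\int_0^1(1-z)g''(zu)\,dz\Big].$$
Apply this identity to each argument of $G_{\lambda_1}$. The result is a sum over the subsets $J\subseteq[K]$ of arguments in which the remainder is taken.

- The empty subset contributes $1$.
- Each singleton contributes $\mathbb Eg_{\lambda_1}(u)-1\le-\kappa v$, by (6).
- Each other subset contributes $O(v^{|J|})$, because the derivatives of $G_{\lambda_1}$ are bounded on $\mathcal I^K$.

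Thus $\mathbb EG_{\lambda_1}\le1-K\kappa v+O(v^2)$, with constants independent of the law of $h$. There is therefore a $v_0>0$ such that $\mathbb EG_\lambda\le1$ whenever $v\le v_0$ and $\lambda\ge\lambda_1$.

*Step 3: large variance.* Suppose $v>v_0$. Choose $\theta'>\theta$ with $(\theta',s)$ admissible. The function $(1+u)^{\theta'/\theta}$ is strongly convex on $\mathcal I$. Hence $\mathbb Ee^{\theta'h}\ge1+\kappa'v_0$ for a constant $\kappa'>0$. Part (a) now gives
$$\langle\mathsf S_\lambda(h_1,\dots,h_K)\rangle_{-s}\ge\langle h\rangle_{\theta'}-\frac{\log K}{\lambda}\ge\frac{\log(1+\kappa'v_0)}{\theta'}-\frac{\log K}{\lambda}.$$
This is nonnegative for all large $\lambda$, uniformly in the law of $h$. Steps 2 and 3 together prove (4). ∎

### B.2 Proof of Theorem 3.2

The margin is 1-Lipschitz. Indeed, if two neighboring inputs have the same output, their margins are distances to the same set. Otherwise both margins equal one. Hence $f$ is 1-Lipschitz, and so is
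$$f^+(\mathsf R)=\max_{\mathsf A\in\Omega^{\mathcal M}}f(\mathsf R,\mathsf A).$$

**Validity.** Suppose $\Phi(\mathsf R,\mathsf A')\ne\Phi(\mathsf R,\varnothing)$ for some $\mathsf A'$. Every $(\mathsf R,\mathsf A)$ is within distance $c$ of both inputs, and its output differs from at least one of theirs. Thus $f^+(\mathsf R)=0$. It follows that $\mathbb Ee^{-\theta f^+(\mathsf R)}\ge\Delta$.

Let $W^{\mathrm b}$ denote the benign rows. Whatever the malicious rows contain, $H\le-\mathsf S_\lambda(-f^+)(W^{\mathrm b})$. There is nothing to prove if $\Delta=0$. Otherwise Theorem 3.1, applied to $F=-f^+$, gives
$$\mathbb Ee^{sH}\le\big(\mathbb Ee^{-\theta f^+(\mathsf R)}\big)^{-s/\theta}\le\Delta^{-s/\theta}.$$
The event $\Delta>U$ is the event $e^{sH}>\Delta^{-s/\theta}/\alpha$. By Markov's inequality it has probability at most $\alpha$. This also proves soundness.

**Completeness.** Let $f^-(\mathsf R)=\min_{\mathsf A}f(\mathsf R,\mathsf A)$, so that $\Pr[f^-(\mathsf R)<\ell]=\Delta_r$. Each fixed recombination of the benign rows has the law of $\mathsf R$.

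If $\Delta_r=0$, then almost surely every recombination has $f\ge\ell$. Thus $H\ge\ell\ge t$, which proves (a).

For finite $\lambda$,
$$\mathbb Ee^{-\lambda H}\le\mathbb Ee^{-\lambda f^-(\mathsf R)}\le\Delta_r+e^{-\lambda\ell}.$$
If $\Delta_r\le\delta$ and the condition in (b) holds, Markov's inequality gives $\Pr[H<t]\le1/2$. ∎

### B.3 Proof of Theorem 3.3

Suppose (3) fails for some $\mu$ and $k$. By Poisson convergence, we can fix a large $n\ge k+c+\ell$ such that, with $a=\mu/n$,
$$p_1:=\Pr[\operatorname{Bin}(nK,a)\le k]>2\alpha,\qquad p_2:=\Pr[\operatorname{Bin}(n-c,a)\ge k+\ell]>\rho.$$

**The operator.** Let $\mathbb F$ be a finite field with $|\mathbb F|\ge N^{k+2}$, and let $T\subseteq\mathbb F$ be a set of $N\ge n$ *tags*. We will let $N\to\infty$. Take $\Omega=(T\times\mathbb F)\cup\{\varnothing\}$.

Let $\mathcal P$ be the polynomials over $\mathbb F$ of degree below $k$, with $\mathcal P=\{0\}$ when $k=0$. Define
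$$\operatorname{agr}(x)=\max_{\pi\in\mathcal P}\big|\{z\in T:(z,\pi(z))\text{ occurs in }x\}\big|,\qquad\Phi(x)=\max\{\operatorname{agr}(x),\,k+c+r\}.$$
The function $\operatorname{agr}$ is 1-Lipschitz, and $\Phi$ is symmetric and nonconstant. For $y\in\mathbb F^T$, let $\mathcal D_y$ be uniform on the graph $\{(z,y_z):z\in T\}$.

**The safe experiment.** Choose $y$ uniformly. All sources are benign, with law $\mathcal D_y$.

Any given $k+1$ points of the graph lie on a member of $\mathcal P$ with probability $1/|\mathbb F|$. So, with probability at least $1-1/N$, no $k+1$ points do. In that case $\operatorname{agr}(\mathsf R)\le k$ always, and no $c+r$ changes can alter $\Phi$. Thus $\Delta_r=0$, and completeness gives
$$\Pr_{\rm safe}[\text{accept}]\ge\tfrac12-o(1).\tag{7}$$

**The planted experiment.** Mark each tag independently with probability $a$, and choose $\pi\in\mathcal P$ uniformly. Set $y_z=\pi(z)$ at marked tags. Choose the other values independently and uniformly. The last $c$ sources are malicious, and the others have law $\mathcal D_y$. During calibration, the malicious sources also sample from $\mathcal D_y$.

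Suppose $\operatorname{agr}(\mathsf R,\varnothing)\ge k+\ell$. The adversary can add $c$ points of a maximizing polynomial at unused tags. This raises the agreement by $c$, to a value above $k+c+r$, and so changes $\Phi$. In particular, $\Phi$ can be changed whenever $\mathsf R$ contains $k+\ell$ distinct marked tags.

As $N\to\infty$, the fraction of marked tags tends to $a$ in probability, and the chance of a repeated tag in $\mathsf R$ tends to zero. Since $p_2>\rho$, the planted instance has $\Delta>\rho$ with probability $1-o(1)$. Soundness gives
$$\Pr_{\rm planted}[\text{accept}]\le\alpha+o(1).\tag{8}$$

**Comparison.** The $nK$ tags in the table have the same law in both experiments. Condition on them. With conditional probability at least $p_1$, at most $k$ of the distinct observed tags are marked.

A uniform member of $\mathcal P$ takes independent uniform values at any $k$ distinct points. For each such marking, the table therefore has exactly the conditional law that it has in the safe experiment. Hence
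$$\Pr_{\rm planted}[\text{accept}]\ge p_1\Pr_{\rm safe}[\text{accept}].$$
Together with (7) and (8), this gives $p_1\le2\alpha$, a contradiction. ∎

### B.4 Proof of Theorem 3.4

**Upper bound at tolerance $0$.** Take $\lambda=\infty$, $\theta=1+L_\rho/\ell$ and $s=\theta L_\alpha/\ell$. Then $t=(L_\rho+\ell)/\theta=\ell$.

Since $s/(1-e^{-s})\le1+s$, the pair is admissible whenever $K\ge e^\theta(1+s)/\theta=e\Psi$. Such a $K$ is at least $2$, because $e^\theta/\theta\ge e$. Apply Theorem 3.2(a).

**Upper bound at tolerance $\rho/4$.** Take
$$\lambda=\frac{\log(8/\rho)}{\ell},\qquad s=8L_\alpha\lambda,\qquad\theta=\frac{8L_\rho}{1+8L_\rho}\lambda .$$
Theorem 3.1(b) applies when $K\ge(1+8L_\rho)(1+8L_\alpha)e^\lambda$. Here $\lambda t=L_\rho+1/4$, so
$$\frac\rho4+e^{-\lambda\ell}=\frac{3\rho}{8}\le\frac12e^{-1/4}\rho=\frac12e^{-\lambda t}.$$
Apply Theorem 3.2(b).

**Lower bound.** A certifier at any tolerance is also one at tolerance $0$, so (3) holds. We use the following fact for integers $j\ge1$:
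$$\Pr[\operatorname{Poi}(\mu)\ge j]\le\rho\quad\Longrightarrow\quad\mu\le ej\rho^{1/j}.\tag{9}$$
Indeed, $j$ is a median of $\operatorname{Poi}(j)$ and $\rho\le1/4$, so $\mu<j$. Then $\rho\ge e^{-\mu}\mu^j/j!\ge(\mu/(ej))^j$.

First take $k=0$ and $\mu=L_\alpha/(3K)$. The premise of (3) holds because $\alpha^{1/3}>2\alpha$. By (9),
$$\rho^{-1/\ell}L_\alpha/\ell\le3eK.\tag{10}$$

Next let $k=\lfloor\ell^2/(\ell+L_\rho)\rfloor$. If $k\ge1$, take $\mu=k/(2K)$. Markov's inequality gives $\Pr[\operatorname{Poi}(k/2)\le k]>1/2\ge2\alpha$, so (3) applies. Since $k\le\ell$ and $kL_\rho\le\ell^2$, (9) gives
$$\frac{k}{2K}\le e(k+\ell)\rho^{1/(k+\ell)}\le2e^2\ell\rho^{1/\ell}.$$
Using $k\ge\ell^2/(2(\ell+L_\rho))$, we obtain
$$\rho^{-1/\ell}\frac{\ell}{\ell+L_\rho}\le8e^2K.\tag{11}$$
If $k=0$, then $\ell/(\ell+L_\rho)<1/\ell<L_\alpha/\ell$, and (11) follows from (10).

Adding (10) and (11) gives $\Psi\le(3e+8e^2)K<70K$. ∎

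### B.5 Proof of Theorem 3.5

Write $\psi=\psi_K(b)$.

**Part (a).** Choose $(\theta,s)$ satisfying (1) strictly, with $1/\theta+b/s<\psi+\varepsilon/2$. Choose a finite $\lambda$ from Theorem 3.1(c), and set $C=\lambda(\psi+\varepsilon)$.

The stated slack has $\ell\ge(\psi+\varepsilon)L_\rho$, so $e^{-\lambda\ell}\le\rho^C$. For small $\rho$ we also have $t\le(\psi+\varepsilon/2)L_\rho$. Hence $2\rho^C\le\frac12e^{-\lambda t}$ for small $\rho$, and Theorem 3.2(b) applies.

**Part (b).** Let $I(x)=xe^x-e^x+1$, which is positive for $x\ne0$. For fixed $x$ and $\nu\to\infty$, Stirling's formula gives
$$\Pr[\operatorname{Poi}(\nu)=\lceil\nu e^x\rceil]=\exp\big(-\nu I(x)+O(\log\nu)\big).\tag{12}$$

Suppose first that $b>0$. The curve of equality in (1) runs continuously from $(\theta,s)=(\theta_K,0)$ to a point with $\theta=0$ and $s>0$. Along it, $KI(-s)/I(\theta)$ runs from $0$ to $\infty$. Choose a point where this ratio equals $b$. Equality in (1) gives
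$$e^\theta-Ke^{-s}=\frac{I(\theta)}{\theta}+\frac{KI(-s)}{s}=I(\theta)\Big(\frac1\theta+\frac bs\Big)\ge I(\theta)\psi .$$
If $b=0$, take $(\theta,s)=(\theta_K,0)$. Then $e^\theta-K=I(\theta)/\theta=I(\theta)\psi$. In both cases,
$$e^\theta-Ke^{-s}\ge I(\theta)\psi.\tag{13}$$

Fix a small $\xi>0$, and put
$$\mu=\frac{(1-\xi)L_\rho}{I(\theta)},\qquad k=\big\lceil(Ke^{-s}+\xi)\mu\big\rceil .$$
The premise of (3) holds for small $\rho$. For $b>0$, (12) bounds its probability below by $\exp(-(1-\xi)bL_\rho-O(\log L_\rho))$, which exceeds $2\alpha$. For $b=0$, its probability tends to one by the law of large numbers.

By (12) again, $\Pr[\operatorname{Poi}(\mu)\ge\mu e^\theta]>\rho$ for small $\rho$. If $K$ batches suffice, (3) therefore forces $k+\ell>\mu e^\theta$. By (13),
$$\ell\ge(1-\xi)\Big(\psi-\frac{\xi}{I(\theta)}\Big)L_\rho-1 .$$
Taking $\xi$ small proves (b).

**One batch.** Let $K=1$ and fix $r$. Take $k=\lceil\mu+\sqrt\mu/2\rceil$ and let $\mu\to\infty$. By the central limit theorem, the two probabilities in (3) tend to $0.69\ldots$ and $0.30\ldots$. These exceed $2\alpha$ and $\rho$ respectively, so (3) fails. ∎

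### B.6 Proof of Proposition 4.1

Take $n$ large and $\tau=n-2(c+r)\ge1$. Suppose all sources are benign and always vote for bin 1. The output then survives any $c+r$ changes, so $\Delta_r=0$. The certifier must accept the all-ones table with probability at least $1/2$.

Now let $c$ sources be malicious, and let them vote for bin 1 during calibration. Each benign source votes for bin 2 with probability $\mu/n$, where $\mu=3\ell\rho^{1/\ell}\le\ell$.

Suppose exactly $\ell$ benign votes are for bin 2. If the malicious sources vote for bin 1, its lead is $n-2\ell\ge\tau$. If they vote for bin 2, its lead is $\tau-2$. These two outputs differ, so one of them differs from the reference output. Therefore
$$\liminf_{n\to\infty}\Delta\ge e^{-\mu}\frac{\mu^\ell}{\ell!}\ge\Big(\frac{\mu}{e\ell}\Big)^\ell>\rho .$$

The table is all ones with probability tending to $e^{-K\mu}$, so soundness forces $e^{-K\mu}\le2\alpha$. Since $\log(1/(2\alpha))\ge L_\alpha/2$, we conclude that $K\ge L_\alpha\rho^{-1/\ell}/(6\ell)$. ∎
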